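# ESTIMATING THE DISTANCE BETWEEN COVARIANCE MATRICES WITHOUT BIAS OR CONDITION NUMBER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many distances between two $p\times p$ covariance matrices are averages of a function of the eigenvalues of $C_1^{-1}C_2$. Tiomoko, Couillet, Moisan and Zozor gave an estimator of such averages that is asymptotically consistent when both matrices are well conditioned.

We introduce a different estimator, built from the roots of a quadratic eigenvalue problem, and prove finite-sample guarantees for all positive definite $C_1,C_2$. For Gaussian data it is exactly unbiased, and we characterize the functions for which unbiased estimation with finite variance is possible. The Fisher distance is estimated at the minimax rate $n^{-1/2}$, uniformly over all pairs of matrices, as soon as the smaller sample size $n$ is at least $p$. A logarithmic factor is lost only when $p/n\to1$. For $n<p$ the minimax risk is infinite. We also prove error bounds for non-Gaussian data under a fourth moment condition.

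**Index Terms**— Covariance distance, unbiased estimation, minimax risk, random matrix theory, Fisher information metric.

## 1. INTRODUCTION

Classifiers for EEG, radar and hyperspectral data often compare two populations through their covariance matrices $C_1$ and $C_2$. The squared Fisher distance, the Bhattacharyya distance, and the Rényi and Kullback-Leibler divergences are all averages $D_f$ of a function $f$ over the eigenvalues of $C_1^{-1}C_2$. Tiomoko, Couillet, Moisan and Zozor [1, Theorem 1], with details in [2], estimate $D_f$ from $n_1$ and $n_2$ samples by a contour integral in the manner of Mestre [3]. They prove consistency for analytic $f$ when $p/n_a\to c_a\in(0,1)$ and $\|C_a\|$, $\|C_a^{-1}\|$ stay bounded. Their theorem gives no error bound at a finite size. A rate $1/p$ and a residual bias are observed numerically in [2].

Later work treats $p>n_2$ by polynomial approximation [4], proves a central limit theorem for another family of distances [5], and obtains rates for a single covariance matrix [6]. These results also assume bounded spectra. Exactly unbiased estimators are known for particular targets, such as $\log\det C$ (see [7]) and $\operatorname{tr}C^k$ [8]. Recently Odunlami [9] used spherical functions to obtain one for the squared Gaussian Wasserstein distance, which is not of the form $D_f$.

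In this article we improve [1, Theorem 1] in three ways. Write $n=\min(n_1,n_2)$.

- For Gaussian data, asymptotic consistency becomes exact unbiasedness, with an explicit variance bound whose first term is the Cramér-Rao bound (Theorem 1).
- For a model containing that of [1], we prove finite-sample error bounds with no assumption on $C_1,C_2$ (Theorem 2).
- For the Fisher distance, we find the order of the minimax risk over all pairs $C_1,C_2$, up to a logarithmic factor when $p/n\to1$. This risk is finite if and only if $n\ge p$ (Theorem 3).

The starting point is to add the two samples. If $x\sim\mathcal N(0,C_1)$ and $y\sim\mathcal N(0,C_2)$ are independent, then $y-rx\sim\mathcal N(0,C_2+r^2C_1)$. The bias of the log-determinant of such a mixed sample depends on neither $r$ nor $C_1,C_2$. The determinant is a polynomial in $r$, and its roots are unaffected by a constant factor. They therefore give unbiased information on the spectrum of $C_1^{-1}C_2$.

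Reading the mean distribution of roots from a mean logarithm is a classical device for random polynomials, see Edelman and Kostlan [10]. Rotating one Gaussian sample into another is familiar from the Maurey-Pisier argument [11]. To our knowledge, the resulting estimator and its analysis are new.

Section 2 sets out the model and Section 3 contains the general results. Section 4 applies them to the Fisher distance, and Section 5 gives explicit examples.

## 2. MODEL AND ASSUMPTIONS

For $a\in\{1,2\}$ we observe i.i.d. vectors $x_i^{(a)}=C_a^{1/2}\tilde x_i^{(a)}\in\mathbb R^p$, $1\le i\le n_a$, where $\tilde x_i^{(a)}$ has zero mean and identity covariance. The two samples are independent, and $C_1,C_2$ are arbitrary positive definite matrices. We work under one of two assumptions.

**Assumption 1 (Gaussian Data).** *The $\tilde x_i^{(a)}$ are standard Gaussian and $n\ge p$.*

**Assumption 2 (General Data).** *For some $c<1$ and $\kappa\ge2$, we have $p\le cn$ and $\operatorname{Var}(\tilde x_i^{(a)\mathsf T}A\tilde x_i^{(a)})\le\kappa\|A\|_F^2$ for all symmetric $A$.*

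Assumption 2 holds for independent entries with bounded fourth moments, which is the model of [1, 2]. It also allows dependent entries.

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $C_1^{-1}C_2$. For $f:(0,\infty)\to\mathbb R$, set
$$\nu_p=\frac1p\sum_{i=1}^p\delta_{\lambda_i},\qquad D_f=\int f\,d\nu_p .$$
We also write $L=\max_i|\log\lambda_i|$, $d=n-p+1$ and $\ell=\log(en/d)$. The $L^2$ norm of a random variable is $\|\cdot\|_2$, and $K$ is a constant that may change from line to line.

The map $w(t)=(\sqrt t-1)/(\sqrt t+1)$ sends $\Omega=\mathbb C\setminus(-\infty,0]$ conformally onto the unit disc. We say that $f$ has *order* $N\ge0$ if it extends holomorphically to $\Omega$ with $|f|=O((1-|w|)^{-N})$. For instance, $f(t)=t$ has order 2.

We call $f$ *admissible* if
$$f(t)=f(1)+\int_0^\infty\Big(\frac1{s+1}-\frac1{s+t}\Big)g(s)\,ds\tag{1}$$
for a real right-continuous $g$ whose total variation on $[e^{-u},e^u]$ is bounded by a polynomial in $u$. Formula (1) extends $f$ to $\Omega$. We then put
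$$g_*(t)=\int_0^{\pi/2}|g(t\tan^2\alpha)|\,d\alpha .$$

For $u\ge0$, the function $\log(t+u)$ is admissible with $g=1_{[u,\infty)}$. This covers the Bhattacharyya distance and the Rényi divergences with parameter in $(0,1)$. Cauchy's formula on a keyhole contour shows that $\log^2t$ and the powers $w(t)^k$ are admissible, with $g(s)=\pi^{-1}\operatorname{Im}f(-s+i0)$. For $\log^2t$ this gives $g(s)=2\log s$. For $w^k$ it gives a function of finite total variation.

## 3. MAIN RESULTS

Let the columns of $X,Y\in\mathbb R^{p\times n}$ be the first $n$ observations of the first and second sample. Let $z_1,\dots,z_{2p}$ be the complex roots of
$$P(z)=\det\big[(Y-zX)(Y-zX)^{\mathsf T}\big]=\det\big[z^2XX^{\mathsf T}-z(XY^{\mathsf T}+YX^{\mathsf T})+YY^{\mathsf T}\big].$$
The estimator is
$$\hat D_f=\frac1{2p}\sum_{j=1}^{2p}\operatorname{Re}f(-z_j^2).\tag{2}$$
At a real root, the summand means $\lim_{\eta\downarrow0}\operatorname{Re}f(-z_j^2+i\eta)$. If (2) is undefined, we set $\hat D_f=0$.

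For Gaussian data we also use $\bar D_f=\mathbb E[\hat D_f\mid\hat C_1,\hat C_2]$, where $\hat C_a$ is the sample covariance of all $n_a$ observations. Equivalently, $\bar D_f$ is the average of (2) when the two full data matrices are first multiplied on the right by independent Haar orthogonal matrices.

**Theorem 1.** *Under Assumption 1, the following hold.*

*(i) If $f$ is admissible, or has order $N<n-p$, then for all $C_1,C_2$,*
$$\mathbb E\hat D_f=D_f .$$
*The variance is finite if $f$ is admissible or $2N<n-p$. In that case $\bar D_f$ is the uniformly minimum variance unbiased estimator.*

*(ii) If $f$ is admissible and $n\ge p+2$, then*
$$0\le\operatorname{Var}\bar D_f-\frac2p\Big(\frac1{n_1}+\frac1{n_2}\Big)\int(tf'(t))^2d\nu_p(t)\le\frac{16}{n(n-p-1)}\int g_*^2\,d\nu_p .$$
*The same holds for $\hat D_f$, with $n_1,n_2$ replaced by $n$.*

*(iii) Conversely, if for some $p,n_1,n_2$ an estimator of $D_f$ is unbiased with finite variance for all $C_1,C_2$, then $f$ has finite order.*

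**Theorem 2.** *Under Assumption 2, there are $K,b>0$ depending only on $c,\kappa$, and an event $\mathcal E$ of probability at least $1-Ke^{-bn}$, such that for every admissible $f$,*
$$\|(\hat D_f-D_f)1_{\mathcal E}\|_2\le\frac K{\sqrt{pn}}\Big(|g(1)|+\int_0^\infty\min\big\{1,\,ne^{(L-|\log s|)/2}\big\}\,|dg|(s)\Big).$$

**Corollary 1.** *Let Assumption 2 hold with fixed $c,\kappa$ as $p\to\infty$, and let $f$ be continuous. Suppose that $L$ stays bounded, or that $f$ has finite limits at $0$ and $\infty$. Then there are polynomials $F_p$, depending only on $f$ and $p$, such that $\hat D_{F_p\circ w}-D_f\to0$ almost surely.*

We comment on these statements before proving them. If the cross term $XY^{\mathsf T}+YX^{\mathsf T}$ is deleted from $P$, then (2) is the classical plug-in estimator. This term has mean zero, yet keeping it cancels the bias exactly. The roots are the eigenvalues of a $2p\times2p$ companion matrix, so no integration is needed.

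The term subtracted in Theorem 1(ii) is the Cramér-Rao bound. Hence $\bar D_f$ is asymptotically efficient whenever $p/n\to0$ and $\int g_*^2d\nu_p=O(\int(tf')^2d\nu_p)$. For the Bhattacharyya and Rényi cases above, $g$ is a step function, so Theorem 2 gives the rate $1/\sqrt{pn}$ uniformly in $C_1,C_2$. Corollary 1 provides a consistent estimator in every case covered by [1, Theorem 1].

### 3.1. An exact formula for the error

Choose $G$ with $GC_1G^{\mathsf T}=I$ and $GC_2G^{\mathsf T}=\Lambda=\operatorname{diag}(\lambda_i)$. Replacing $(X,Y)$ by $(GX,GY)$ leaves the roots unchanged. It acts on the whitened samples by fixed orthogonal maps, which preserve both assumptions. We may thus take $X=\tilde X$ and $Y=\Lambda^{1/2}\tilde Y$, where $\tilde X,\tilde Y$ have whitened columns. Denote their rows by $\tilde X_i,\tilde Y_i$.

For $s\in[0,\infty]$, put $\alpha_i(s)=\arctan\sqrt{s/\lambda_i}$, and let $V_\pm(s)$ be the matrix with rows
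$$\cos\alpha_i(s)\,\tilde Y_i\mp\sin\alpha_i(s)\,\tilde X_i .$$
For finite $s$ we have $Y\mp\sqrt sX=(\Lambda+sI)^{1/2}V_\pm(s)$. Define
$$\varepsilon_\pm(s)=\log\det V_\pm(s)V_\pm(s)^{\mathsf T}.$$
Let $s^\circ=0$ if $s\le1$ and $s^\circ=\infty$ otherwise. Since $\arctan x\le x$,
$$|\alpha_i(s)-\alpha_i(s^\circ)|\le e^{(L-|\log s|)/2}.\tag{3}$$

For admissible $f$ and a function $h$ on $[0,\infty]$, set
$$T[h]=g(1)\big(h(0)-h(\infty)\big)+\int_{(0,\infty)}\big(h(s)-h(s^\circ)\big)\,dg(s).$$
This functional vanishes on constants. If $h$ is continuous on $[0,\infty]$ and $C^1$ inside, with $sh'(s)=O(e^{-|\log s|/2})$, integration by parts gives
$$T[h]=-\int_0^\infty g(s)h'(s)\,ds.\tag{4}$$

**Lemma 1.** *If $X,Y$ have rank $p$ and the integrals $T[\varepsilon_\pm]$ converge absolutely, then (2) is defined and*
$$p(\hat D_f-D_f)=\tfrac12\big(T[\varepsilon_+]+T[\varepsilon_-]\big).$$

*Proof.* Let $h_t(s)=\log|(s+t)/(s+1)|$. By (1) and (4), $\operatorname{Re}f(t)=f(1)+T[h_t]$ for $t\in\Omega$. The roots are nonzero, and $P(\sqrt s)P(-\sqrt s)=\det(XX^{\mathsf T})^2\prod_j(z_j^2-s)$. Taking logarithms,
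$$\frac12\sum_{j=1}^{2p}h_{-z_j^2}=\sum_{i=1}^ph_{\lambda_i}+\frac{\varepsilon_++\varepsilon_-}2-\log\det XX^{\mathsf T}.$$
Apply $T$ to both sides. If there are real roots, note that each term on the left is locally bounded above. Local $|dg|$-integrability of the sum therefore implies that of each term. Dominated convergence then extends $\operatorname{Re}f(t)=f(1)+T[h_t]$ to $t=-z_j^2$. □

### 3.2. Proof of Theorem 1

*Step 1: expansion of the log-determinant.* Each $V_\pm(s)$ is a standard Gaussian $p\times n$ matrix. For such a matrix $V$, let $\Phi(V)=\log\det VV^{\mathsf T}$. By Gram-Schmidt, $\Phi$ is a sum of independent variables $\log\chi_k^2$, $d\le k\le n$.

As $\Phi$ is even in each row, its Hermite expansion is $\Phi=\sum_{m\in\mathbb N^p}\Phi_m$, where $\Phi_m$ has Hermite degree $2m_i$ in row $i$. Put $\gamma_m=\mathbb E\Phi_m^2$ and $\Delta_i=\alpha_i(s)-\alpha_i(s')$. For a fixed sign, the $i$-th rows of $V_\pm(s)$ and $V_\pm(s')$ have correlation $\cos\Delta_i$. Mehler's formula [12] gives
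$$\mathbb E\big[\Phi_m(V_\pm(s))\,\Phi_{m'}(V_\pm(s'))\big]=1_{m=m'}\,\gamma_mk_m(s,s'),\qquad k_m=\prod_i\cos^{2m_i}\Delta_i.\tag{5}$$

Given the other rows, $\Phi$ is a constant plus $\log|\xi|^2$, where $\xi$ is the projection of row $i$ on their $d$-dimensional orthogonal complement. For $j\ge1$, the degree $2j$ component of $\log|\xi|^2$ is its projection on the $j$-th Laguerre polynomial of parameter $d/2-1$, evaluated at $|\xi|^2/2$. This polynomial has squared norm $(d/2)_j/j!$, where $(\cdot)_j$ is the rising factorial. By Rodrigues' formula, its inner product with $\log|\xi|^2$ is $-1/j$. Hence
$$\sum_{m:\,m_i=j}\gamma_m=\beta_j:=\frac{(j-1)!}{j\,(d/2)_j}\le\frac K{d\,j^{3/2}},\tag{6}$$
where we used $(d/2)_j\ge d\,(1/2)_j$. The same bound gives $\operatorname{Var}\log\chi_k^2\le K/k$, so $\operatorname{Var}\Phi\le K\ell$.

*Step 2: unbiasedness for admissible $f$.* Use (5), (6) and $1-k_m\le\sum_i\min(1,m_i\Delta_i^2)$ to obtain
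$$\|\varepsilon_\pm(s)-\varepsilon_\pm(s')\|_2^2\le2\sum_i\sum_{j\ge1}\beta_j\min(1,j\Delta_i^2)\le\frac Kd\sum_i|\Delta_i|.$$
The left side is also at most $4\operatorname{Var}\Phi$. With (3) and $p/d\le e^\ell$, this yields
$$\|\varepsilon_\pm(s)-\varepsilon_\pm(s^\circ)\|_2\le K\sqrt\ell\,\min\big\{1,e^{(L+2\ell-|\log s|)/4}\big\},\tag{7}$$
with $K$ absolute. Thus $T[\varepsilon_\pm]$ converges absolutely, almost surely and in $L^2$. Since $\mathbb E\varepsilon_\pm(s)$ does not depend on $s$, we have $\mathbb ET[\varepsilon_\pm]=0$. By Lemma 1, $\hat D_f$ is unbiased with finite variance.

*Step 3: unbiasedness for $f$ of order $N$.* Let $\omega_j=w(-z_j^2)$. We first bound the moments of $(1-|\omega_j|)^{-1}$.

By conjugation it suffices to consider a root $z$ with $\operatorname{Im}z\ge0$. Then $\omega=(z-i)/(z+i)$, so $\delta:=1-|\omega|\ge\operatorname{Im}z/(1+|z|^2)$. Let $v\in\mathbb C^p$ be a unit null vector of $(Y-zX)(Y-zX)^{\mathsf T}$. The real polynomial $v^*(Y-rX)(Y-rX)^{\mathsf T}v$ is nonnegative on $\mathbb R$ and vanishes at $r=z$. Therefore, for real $x,y$,
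$$|(yY-xX)^{\mathsf T}v|^2=q\,|x-zy|^2,\qquad q=|X^{\mathsf T}v|^2>0 .$$
This quadratic form has determinant $q^2(\operatorname{Im}z)^2$ and trace $q(1+|z|^2)\le B^2:=\|X\|^2+\|Y\|^2$. Its least eigenvalue is at most twice the ratio of determinant to trace, hence at most $2\delta^2B^2$.

Let $\sigma(\theta)$ be the least singular value of $Y\cos\theta-X\sin\theta$. It is $\pi$-periodic and $B$-Lipschitz, so $\sigma\le3\delta B$ on an interval of length $2\delta$. Consequently
$$\delta^{-N}\le3^{N+1}\int_0^\pi\big(B/\sigma(\theta)\big)^{N+1}d\theta,\tag{8}$$
and the integral is infinite if $\delta=0$.

For fixed $C_1,C_2$ and uniformly in $\theta$, $\sigma(\theta)^{-2}$ is at most a constant times $\operatorname{tr}(VV^{\mathsf T})^{-1}$, with $V$ standard Gaussian. Each diagonal entry of $(VV^{\mathsf T})^{-1}$ has law $1/\chi_d^2$. So $1/\sigma(\theta)$ has uniformly bounded moments of each order below $d$, while $B$ has all moments. By Hölder's inequality, the right side of (8) has finite mean when $N<n-p$.

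Now let $F=f\circ w^{-1}$, which has real Taylor coefficients. Step 2 applies to every $w^k$. For $r<1$, uniform convergence of the Taylor series gives
$$\mathbb E\,\frac1{2p}\sum_j\operatorname{Re}F(r\omega_j)=\int F(rw(t))\,d\nu_p(t).$$
Let $r\uparrow1$, with domination provided by (8). This proves unbiasedness. Using (8) with $2N$ in place of $N$ gives finite variance. Finally, $(\hat C_1,\hat C_2)$ is complete and sufficient, so the Lehmann-Scheffé theorem completes (i).

*Step 4: the variance.* The variable $\Phi_m(V_\pm(s))$ is the projection of $\varepsilon_\pm(s)$ on the space of Hermite degree $2m_i$ in each pair $(\tilde X_i,\tilde Y_i)$. These spaces are orthogonal and depend on neither $s$ nor the sign. Hence $T[\varepsilon_\pm]$ is the orthogonal sum of the $T[\Phi_m(V_\pm)]$.

The key observation is that, for $s,s'\in(0,\infty)$, all the $\Delta_i$ have the same sign and lie in $(-\pi/2,\pi/2)$. Thus $\tan\Delta_i\tan\Delta_j\ge0$, and
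$$\begin{aligned}\partial_s\partial_{s'}k_m&=k_m\Big[\sum_i\frac{2m_i\,\alpha_i'(s)\alpha_i'(s')}{\cos^2\Delta_i}-\sum_{i,j}4m_im_j\tan\Delta_i\tan\Delta_j\,\alpha_i'(s)\alpha_j'(s')\Big]\\&\le\sum_i2m_i\,\alpha_i'(s)\alpha_i'(s').\end{aligned}$$
Here we dropped the terms $i\ne j$, then used $4m_i^2\ge2m_i$ and $0<k_m\le1$.

If $g\ge0$, (4) and (5) now give $\mathbb E\,T[\Phi_m(V_\pm)]^2\le\gamma_m\sum_i2m_i(\int g\,d\alpha_i)^2$. In general, split $g$ into its positive and negative parts. As $\int|g|\,d\alpha_i=g_*(\lambda_i)$,
$$\mathbb E\,T[\Phi_m(V_\pm)]^2\le2\gamma_m\sum_i2m_i\,g_*(\lambda_i)^2.\tag{9}$$

The terms with $|m|=\sum_im_i=1$ can be computed exactly. Gram-Schmidt started at row $i$ shows that $\mathbb E[\Phi\mid V_i]$ is $\log|V_i|^2$ plus a constant. Hence $\Phi_{e_i}=|V_i|^2/n-1$ and $\gamma_{e_i}=2/n$. Moreover $\cos^2\alpha_i=\lambda_i/(\lambda_i+s)$, so $T[\cos^2\alpha_i]=\lambda_if'(\lambda_i)$ by (1) and (4). After averaging over the two signs, these terms contribute
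$$\frac1n\sum_i\lambda_if'(\lambda_i)\big(|\tilde Y_i|^2-|\tilde X_i|^2\big)\tag{10}$$
to $p(\hat D_f-D_f)$. The variance of (10) is $\frac4n\sum_i(\lambda_if'(\lambda_i))^2$.

For the other terms, write $j\beta_j=\int_0^1x^{j-1}(1-x)^{d/2-1}dx$. Summing gives $\sum_j2j\beta_j=4/(d-2)$, and therefore
$$\sum_{|m|\ge2}2m_i\gamma_m=\frac4{n-p-1}-\frac4n\le\frac{8p}{n(n-p-1)}.$$
By (9), these terms have total variance at most $\frac{16p}{n(n-p-1)}\sum_ig_*(\lambda_i)^2$. Dividing by $p^2$ proves (ii) for $\hat D_f$.

Haar averaging is an $L^2$ contraction that preserves total Hermite degree. In (10), it replaces $|\tilde X_i|^2/n$ and $|\tilde Y_i|^2/n$ by mean squares over all $n_1$ and $n_2$ observations. This proves (ii) for $\bar D_f$.

*Step 5: the converse.* Let $\tilde D$ be the given estimator and $N_a=pn_a$. Let $R_{u,v}$ be the likelihood ratio of $(C_1,C_2)=(I/u,I/v)$ with respect to $(I,I)$. Under $(I,I)$, it extends to a holomorphic $L^2$-valued function on $\operatorname{Re}u,\operatorname{Re}v>1/2$, with
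$$\|R_{u,v}\|_2^2=|u|^{N_1}|v|^{N_2}(2\operatorname{Re}u-1)^{-N_1/2}(2\operatorname{Re}v-1)^{-N_2/2}.$$
So $H(u,v)=\mathbb E[\tilde DR_{u,v}]$ is holomorphic, and it equals $f(u/v)$ at real points.

For $r\ge1$, the function $H(r\sqrt t,r/\sqrt t)$ extends $f$ to the set where both $\operatorname{Re}t^{\pm1/2}>1/(2r)$. These sets are convex in the variable $\sqrt t$, contain $1$, and increase to $\Omega$. The extensions therefore agree and define $f$ on $\Omega$.

Given $t$, take $r=2/(1-|w(t)|)$. Both numbers $rt^{\pm1/2}$ then have real part at least $1$ and modulus at most $r^2$. By Cauchy-Schwarz, $|f(t)|\le\|\tilde D\|_2\,r^{N_1+N_2}$. □

### 3.3. Proofs of Theorem 2 and Corollary 1

We need two facts about a single sample covariance matrix. The first uses the small-ball method of Koltchinskii and Mendelson [13]; see [14] for related bounds. The second uses the leave-one-out resolvent argument of Silverstein and Bai [15]. The bounded differences, symmetrization, contraction and Efron-Stein inequalities can be found in [16].

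**Lemma 2.** *Let $v_1,\dots,v_n\in\mathbb R^p$ be i.i.d., centered, with identity covariance, and satisfy the conditions of Assumption 2. Put $W=\frac1n\sum_jv_jv_j^{\mathsf T}$ and $W_j=W-\frac1nv_jv_j^{\mathsf T}$. There are $\rho,b,K>0$ depending only on $c,\kappa$, and a number $\mu_{p,n}$ depending only on $p,n$, such that*

*(a) $\mathbb P(\lambda_{\min}(W_j)<\rho)\le Ke^{-bn}$;*

*(b) $\|(\log\det W-\mu_{p,n})1_{\lambda_{\min}(W)\ge\rho/4}\|_2\le K\sqrt{p/n}$.*

*Proof.* (a) We may assume $n$ large. Split the $n-1$ vectors into a first group of $n'=\lceil(1+c)n/2\rceil$ and a second group of $k\ge(1-c)n/4$. Then $p/n'\le c':=2c/(1+c)<1$. Let $E$ be the span of the eigenvectors of the first group's sample covariance with eigenvalue below $\rho_0=(1-\sqrt{c'})^2/2$.

We use the following case of [17, Theorem 1.1]. If $\operatorname{Var}(v^{\mathsf T}Av)=o(p^2)$ for matrices $A$ of bounded norm and $p/n'\to y\in(0,1)$, then the sample spectral distribution converges almost surely to the Marčenko-Pastur law, whose support starts at $(1-\sqrt y)^2$.

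It follows that $\mathbb E\dim E=o(n)$, uniformly over the allowed laws and dimensions. Indeed, any sequence has a subsequence with $p/n'\to y\in[0,c']$, and the case $y=0$ is trivial. By interlacing, changing one vector changes $\dim E$ by at most one. So for fixed $\eta>0$, bounded differences give $\dim E\le\eta^2k$ outside an event of exponentially small probability. We condition on such a first group.

Let $\phi(x)=\min(|x|,1)$. For a unit vector $u$ we have $\mathbb E\langle v,u\rangle^4\le1+\kappa$, so the Paley-Zygmund inequality gives $\mathbb E\phi(\langle v,u\rangle)\ge\zeta:=1/(4+4\kappa)$. Let $U$ be the set of unit vectors within distance $\eta$ of $E$. Summing over the second group, with independent random signs $\epsilon_j$, symmetrization and contraction give
$$\begin{aligned}\mathbb E\sup_{u\in U}\Big[\mathbb E\phi(\langle v,u\rangle)-\frac1k\sum_j\phi(\langle v_j,u\rangle)\Big]&\le\frac2k\,\mathbb E\sup_{u\in U}\Big\langle\sum_j\epsilon_jv_j,u\Big\rangle\\&\le2\sqrt{\frac{\dim E}k}+2\eta\sqrt{\frac pk}.\end{aligned}$$
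Choose $\eta=\eta(c,\kappa)$ so that this is at most $\zeta/4$. By bounded differences, the supremum is at most $\zeta/2$ except with probability $e^{-k\zeta^2/8}$. The second group then gives $\sum_j\langle v_j,u\rangle^2\ge k\zeta^2/4$ on $U$. For unit vectors outside $U$, the first group gives at least $n'\rho_0\eta^2$. This proves (a).

(b) For $t\ge1/n$, let $Q=(W+tI)^{-1}$ and $Q_j=(W_j+tI)^{-1}$. By (a), $\mathbb E\|Q_j\|^4\le K(1+t)^{-4}$. Put $q_j=v_j^{\mathsf T}Q_jv_j/n$ and $r_j=v_j^{\mathsf T}Q_j^2v_j/n$. Then
$$\log\det(W+tI)=\log\det(W_j+tI)+\log(1+q_j),\qquad\operatorname{tr}Q_j-\operatorname{tr}Q=\frac{r_j}{1+q_j}\le\|Q_j\|.$$
Given $W_j$, the variances of $q_j$ and $r_j$ are at most $\kappa p\|Q_j\|^2/n^2$ and $\kappa p\|Q_j\|^4/n^2$. The Efron-Stein inequality therefore gives
$$\operatorname{Var}\log\det(W+I/n)\le Kp/n.\tag{11}$$

Let $\bar q_j,\bar r_j$ be the conditional means. Since $\bar r_j\le\|Q_j\|\bar q_j$,
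$$\Big|\frac{r_j}{1+q_j}-\frac{\bar r_j}{1+\bar q_j}\Big|\le|r_j-\bar r_j|+\|Q_j\|\,|q_j-\bar q_j|.$$
Efron-Stein now gives $\operatorname{Var}\operatorname{tr}Q\le K(1+t)^{-4}$, whence $\operatorname{Var}\operatorname{tr}Q_j\le K(1+t)^{-2}$.

Set $m(t)=\mathbb E\operatorname{tr}Q/n$ and $\tau=pn^{-2}(1+t)^{-2}$. We obtain $\operatorname{Var}q_j\le K\tau$ and $|\mathbb Eq_j-m|\le\mathbb Er_j/n\le K\tau$. Take expectations in the identity $p-t\operatorname{tr}Q=\sum_jq_j/(1+q_j)$. A second order Taylor expansion around $\mathbb Eq_j$ yields
$$tm+\frac m{1+m}=\frac pn+O(\tau).$$
Let $m_0(t)>0$ solve this equation without the error term. Both $m$ and $m_0\le c/(1-c)$ are bounded, so between them the left side has derivative at least $(1+t)/K$. Thus $|m-m_0|\le K\tau$. In the identity
$$\mathbb E\log\det(W+I/n)=p\log(1+1/n)+\int_{1/n}^\infty\Big(\frac p{1+t}-nm(t)\Big)dt,$$
replacing $m$ by $m_0$ changes the value by $O(p/n)$. Call the result $\mu_{p,n}$. When $\lambda_{\min}(W)\ge\rho/4$, removing the shift $I/n$ changes the log-determinant by at most $4p/(\rho n)$. Together with (11), this proves (b). □

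*Proof of Theorem 2.* A column of $V_\pm(s)$ has the form $v=M_2\tilde y\mp M_1\tilde x$, with diagonal $M_1,M_2$ satisfying $M_1^2+M_2^2=I$. It has identity covariance. By independence and centering, for symmetric $A$,
$$\operatorname{Var}(v^{\mathsf T}Av)\le\kappa\|M_1AM_1\|_F^2+\kappa\|M_2AM_2\|_F^2+4\|M_1AM_2\|_F^2\le\kappa\|A\|_F^2 .$$
So Lemma 2 applies to every $V_\pm(s)$ with the same constants.

Let $\mathcal E$ be the event that, for both signs and all $s\in[0,\infty]$, the least singular value of $V_\pm(s)$ is at least $\sqrt{\rho n}/2$. The function $\alpha=\sum_i\alpha_i$ increases continuously from $0$ to $p\pi/2$, and
$$\|V_\pm(s)-V_\pm(s')\|\le(\|\tilde X\|+\|\tilde Y\|)\,|\alpha(s)-\alpha(s')|.$$
Apply Lemma 2(a) on a grid of mesh $e^{-bn/2}$ in $\alpha$, which has $O(pe^{bn/2})$ points. By Markov's inequality, $\|\tilde X\|+\|\tilde Y\|\le e^{bn/2}\sqrt{\rho n}/2$ except with probability $Kpe^{-bn}$. Hence $\mathbb P(\mathcal E^c)\le Ke^{-bn/3}$, and we rename $b/3$ as $b$.

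By Lemma 2(b), $\|(\varepsilon_\pm(s)-\varepsilon_\pm(s'))1_{\mathcal E}\|_2\le K\sqrt{p/n}$ for all $s,s'$. Also, the gradient of $\Phi$ is $2(VV^{\mathsf T})^{-1}V$, whose rows have norm at most $K/\sqrt n$ on $\mathcal E$. Thus, on $\mathcal E$,
$$|\varepsilon_\pm(s)-\varepsilon_\pm(s^\circ)|\le\frac K{\sqrt n}\sum_i(|\tilde X_i|+|\tilde Y_i|)\,|\alpha_i(s)-\alpha_i(s^\circ)|.$$
By (3), Lemma 1 applies on $\mathcal E$, and the two bounds combine into
$$\|(\varepsilon_\pm(s)-\varepsilon_\pm(s^\circ))1_{\mathcal E}\|_2\le K\sqrt{p/n}\,\min\{1,ne^{(L-|\log s|)/2}\}.$$
Minkowski's inequality in the definition of $T$ concludes the proof. □

*Proof of Corollary 1.* Choose real polynomials $G_k$ converging to $f\circ w^{-1}$, locally uniformly on $(-1,1)$ in the first case and uniformly in the second. Let $F_p=G_{k(p)}$, where $k(p)\to\infty$ so slowly that the function $g$ of $F_p\circ w$ satisfies $|g(1)|+\int|dg|\le p^{1/4}$ for large $p$. Then $D_{F_p\circ w}-D_f\to0$. By Theorem 2, for $\eta>0$,
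$$\mathbb P\big(|\hat D_{F_p\circ w}-D_{F_p\circ w}|>\eta\big)\le K\eta^{-2}p^{-3/2}+Ke^{-bp}.$$
The Borel-Cantelli lemma applies. □

## 4. APPLICATION: THE FISHER DISTANCE

The Fisher distance is given by $D_{\rm F}^2=\int\log^2t\,d\nu_p(t)$. With $\arg z\in(-\pi,\pi]$, formula (2) becomes
$$\hat D_{\log^2}=\frac2p\sum_{j=1}^{2p}\Big[\log^2|z_j|-\Big(\frac\pi2-|\arg z_j|\Big)^2\Big].\tag{12}$$
We estimate the distance itself by $\hat D_{\rm F}=\max(\hat D_{\log^2},0)^{1/2}$. For Gaussian data, let
$$\mathcal R=\inf_{\tilde D}\ \sup_{C_1,C_2\succ0}\mathbb E(\tilde D-D_{\rm F})^2,$$
where the infimum is over all estimators based on the $n_1+n_2$ observations.

**Theorem 3.** *(i) Under Assumption 1, (12) is unbiased for $D_{\rm F}^2$. If $n\ge p+2$,*
$$\operatorname{Var}\hat D_{\log^2}\le\frac{16D_{\rm F}^2}{pn}+\frac{16\pi^2(D_{\rm F}^2+\pi^2)}{n(n-p-1)}.$$

*(ii) Under Assumption 1, with an absolute constant $K$,*
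$$\frac1{40n}\le\mathcal R\le\sup_{C_1,C_2\succ0}\mathbb E(\hat D_{\rm F}-D_{\rm F})^2\le\frac Kn\log^{3/2}\Big(\frac{en}{n-p+1}\Big).$$

*(iii) If $n<p$, then $\mathcal R=\infty$.*

*(iv) Under Assumption 2, for all $C_1,C_2$ and with $K=K(c,\kappa)$,*
$$\mathbb E\big[(\hat D_{\rm F}-D_{\rm F})^21_{\mathcal E}\big]\le K\,\frac{\log(en)}{\sqrt{pn}}.$$

Thus $\mathcal R$ has exact order $1/n$ whenever $p/n$ stays away from $1$. At $n=p$, a case excluded in [1], the risk still tends to zero uniformly over all $C_1,C_2$. With one observation fewer, it is infinite for every estimator. Part (iii) uses nearly singular matrices, so it does not rule out estimation under spectral bounds as in [4].

*Proof.* (i) Here $g(s)=2\log s$ and $tf'(t)=2\log t$. On $(0,\pi/2)$, the integrals of $\log\tan\alpha$ and $\log^2\tan\alpha$ are $0$ and $\pi^3/8$. Cauchy-Schwarz gives $g_*(t)^2\le\pi^2(\log^2t+\pi^2)$, and Theorem 1 applies.

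*Upper bounds in (ii) and (iv).* Let $Z=|\hat D_{\log^2}-D_{\rm F}^2|$. Then $(\hat D_{\rm F}-D_{\rm F})^2\le\min(Z,Z^2/D_{\rm F}^2)$. Separating the cases $D_{\rm F}^2\ge B$ and $D_{\rm F}^2<B$ shows that, for $A,B>0$,
$$\mathbb EZ^2\le AD_{\rm F}^2+B^2\quad\Longrightarrow\quad\mathbb E(\hat D_{\rm F}-D_{\rm F})^2\le A+2B.\tag{13}$$
The same holds with $1_{\mathcal E}$ inserted in both expectations. We also use $L^2\le pD_{\rm F}^2$, $g(1)=0$ and $dg=2\,ds/s$.

- If $n\ge2p+2$, part (i) allows $A=B=K/n$.
- If $p\le n\le2p+1$, Lemma 1 and (7) give $\|Z\|_2\le K\sqrt\ell\,(L+\ell)/p$. Since $p\ge n/3$, we may take $A=K\ell/n$ and $B=K\ell^{3/2}/n$.
- Under Assumption 2, Theorem 2 gives $\|Z1_{\mathcal E}\|_2\le K(L+\log(en))/\sqrt{pn}$. We may take $A=K/n$ and $B=K\log(en)/\sqrt{pn}$.

In each case (13) gives the claimed bound.

*Lower bound in (ii).* By symmetry of $D_{\rm F}$, assume $n_2=n$, and fix $C_1=I$. We use the rank-one testing argument of Cai and Ma [18]. Compare $C_2=I$ with $C_2=I+hvv^{\mathsf T}$, where $h=\frac12\sqrt{p/n}$ and $v$ is uniform on $\{\pm p^{-1/2}\}^p$. With $v'$ an independent copy of $v$, the likelihood ratio of the mixture has second moment
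$$\mathbb E\big(1-h^2\langle v,v'\rangle^2\big)^{-n/2}\le\mathbb E\,e^{p\langle v,v'\rangle^2/4}\le\sqrt2 .$$
The last step compares the even moments of a normalized sum of signs with Gaussian moments. The total variation distance is thus at most $\frac12(\sqrt2-1)^{1/2}<1/3$.

The two values of $D_{\rm F}$ differ by $\log(1+h)/\sqrt p\ge2/(5\sqrt n)$. Le Cam's two-point inequality gives $\mathcal R\ge\frac14\cdot\frac4{25n}\cdot\frac23\ge\frac1{40n}$.

(iii) Again let $n_2=n$ and $C_1=I$. Take $C_2=I-(1-\delta)vv^{\mathsf T}$, with $0<\delta<1$ and $v$ uniform on the unit sphere, so that $D_{\rm F}=|\log\delta|/\sqrt p$. Relative to $C_2=I$, the mixture has density
$$R_\delta(Y)=\delta^{-n/2}\,\mathbb E_v\,e^{-(1/\delta-1)|Y^{\mathsf T}v|^2/2}\ge e^{-1/2}\delta^{-n/2}\,\mathbb P_v\big(|Y^{\mathsf T}v|^2\le\delta\big).$$
As $n<p$, the squared norm of the projection of $v$ on the column space of $Y$ has law $\mathrm{Beta}(\frac n2,\frac{p-n}2)$. For small $\delta$, the last probability is therefore at least $c_Y\delta^{n/2}$, with $c_Y>0$. Hence $\liminf_{\delta\to0}R_\delta>0$ almost surely.

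For any estimator $\tilde D$, the risk averaged over $v$ is $\mathbb E_{I,I}[(\tilde D-|\log\delta|/\sqrt p)^2R_\delta]$. By Fatou's lemma it tends to infinity as $\delta\to0$. □

## 5. WORKED EXAMPLES

The following cases can be checked by hand. Write $S_1=XX^{\mathsf T}$, $S_2=YY^{\mathsf T}$ and $S_{12}=XY^{\mathsf T}+YX^{\mathsf T}$.

For $p=1$, let $\hat\rho=XY^{\mathsf T}/\sqrt{S_1S_2}$. Then (12) reads
$$\hat D_{\log^2}=\log^2(S_2/S_1)-4\arcsin^2\hat\rho .$$
The spurious correlation between the two independent samples supplies the bias correction.

For the Bhattacharyya distance, $f(t)=\frac12\log\frac{1+t}2-\frac14\log t$, and no roots need to be computed:
$$\hat D_f=\frac1{4p}\log\frac{\det(S_1+S_2+S_{12})\det(S_1+S_2-S_{12})}{\det S_1\det S_2}-\frac{\log2}2 .$$

For $f(t)=t$, we get $p\hat D_f=\operatorname{tr}(S_1^{-1}S_2)-\frac12\operatorname{tr}[(S_1^{-1}S_{12})^2]$. Its mean given $X$ is $(n-p-1)\operatorname{tr}(S_1^{-1}C_2)$. For Gaussian data with $n\ge p+2$, the inverse Wishart formula $\mathbb ES_1^{-1}=C_1^{-1}/(n-p-1)$ then confirms unbiasedness independently of Theorem 1.

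## 6. CONCLUDING REMARKS

Keeping the cross-covariance of two independent Gaussian samples removes the bias of the plug-in estimator exactly. The error is a linear functional of whitened log-determinants, which is why the Fisher and Bhattacharyya distances can be estimated with no bound on condition numbers.

Several points remain open. We do not know whether the logarithmic factor in Theorem 3(ii) is needed as $p/n\to1$. For non-Gaussian data we prove rates but not unbiasedness, and only for admissible $f$. Other continuous functions, including the linear term of the Kullback-Leibler divergence, are covered by Corollary 1 without a rate. Finally, our constants are not optimized, and we have not compared $\bar D_f$ numerically with the estimator of [1].
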